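# PEELING IN EXPONENTIALLY MANY DIMENSIONS: PRIM IS MINIMAX OPTIMAL FOR SEPARABLE BUMPS WITH INDEPENDENT INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The peeling algorithm of PRIM looks for a box with a large mean response by repeatedly deleting a fraction $\alpha$ of the remaining data. We analyze it, unmodified, when the number $d$ of inputs may grow almost exponentially with the sample size $n$. Under an overlap and moment condition that allows dependent inputs, all strip averages along the data-driven path have errors of order at most $\sqrt{\log(nd)/(n\alpha)}$, as if every step used a new sample. Suppose in addition that the inputs are independent and uniform and that the regression function is $s$-Hölder in each coordinate, $0<s\le1$. For sums of univariate concave functions, and products of univariate log-concave functions of bounded ratio, we determine the worst-case regret of peeling against the globally best box of fixed support. For $d\ge n^2$ and every $\alpha$, its order is $\min\{1,\alpha^s+\sqrt{\log d/(n\alpha)}\}$. No sparsity is assumed. The best $\alpha$ gives the rate $(\log d/n)^{s/(2s+1)}$, which no method can improve. For concave regression functions with interactions, peeling can be inconsistent, but a one-pass variant of jittering attains the same minimax rate.

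*AMS subject classifications.* Primary 62G20, 62C20; secondary 62G08.

*Key words and phrases.* Bump hunting, high dimensions, jittering, minimax rates, peeling.

## 1 Introduction

Friedman and Fisher (1999) based their Patient Rule Induction Method (PRIM) on two ideas. The first is that a region with a high mean response should be sought directly, because the regression function may be too hard to estimate. The second is that the search should be patient, giving up only a small fraction $\alpha$ of the data in each step. Both ideas are aimed at problems with many input variables.

Polonik and Wang (2010) laid the foundations of the statistical theory. They followed peeling by a local search, called jittering, and proved that the result approaches a stationary box at rate $d\alpha$ in the measure of the symmetric difference. With three moments of the response, they require $(d\log(nd)/n)^{1/3}=o(\alpha)$ and $d\alpha\to0$, which forces $d^4=o(n)$. Their work leaves open whether PRIM works with more variables than observations, whether it finds the best box, and whether another method could do better. In this paper we

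- show that reusing one sample in all peeling steps does not increase the order of the error bound for the strip averages, under an overlap and moment condition;
- determine the order of the regret of peeling for every $\alpha$, for separable bumps with independent inputs and $d\ge n^2$;
- prove that well-tuned peeling is minimax optimal in that setting;
- show that peeling can fail for concave bumps with interactions, and give a minimax optimal remedy.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, with $n\ge2$. Write $F$ for the law of $X$, and put
$$m(x)=E[Y\mid X=x],\qquad I(A)=E[Y\mathbf 1_A(X)],\qquad ave(A)=I(A)/F(A).$$
The empirical versions are $F_n$, $I_n$ and $ave_n$. Fix a support $\beta\in(0,1)$, and let $v^*$ be the largest average among axis-parallel boxes with $F(B)\ge\beta$. We judge a box of positive mass by its *regret*
$$r(B)=\min\big\{1,\ (v^*-ave(B))_++(\beta-F(B))_+\big\}.\tag{1.1}$$

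Let $\widehat B_\alpha$ be the outcome of peeling. Our main result reads as follows (Theorems 4.2 and 4.3).

*Let $\mathcal S$ be the class of laws satisfying the overlap and moment condition (A1), with $F$ uniform and $m$ a separable bump (Definition 3.1) that is $s$-Hölder in each coordinate, $0<s\le 1$. For large $n$, all $d\ge n^2$ and all $\alpha\in(0,1)$,*
$$\sup_{\mathcal S}E\,r(\widehat B_\alpha)\asymp\min\Big\{1,\ \alpha^s+\sqrt{\frac{\log d}{n\alpha}}\Big\}.\tag{1.2}$$
*If $n\le d<e^n$, the choice $\alpha=(\log d/n)^{1/(2s+1)}$ attains the minimax rate $(\log d/n)^{s/(2s+1)}$.*

This makes both ideas of Friedman and Fisher precise. The class $\mathcal S$ contains the centered Gaussian linear models with coefficients in the Euclidean unit ball, so $m$ cannot be estimated with uniformly vanishing $L_2$ error when $d\gg n$. Peeling nevertheless finds a nearly best box as soon as $\log d=o(n)$. Patience is necessary, but it has a limit: in the setting of (1.2), peeling is uniformly consistent if and only if $\alpha\to0$ and $n\alpha/\log d\to\infty$.

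The main obstacle is the reuse of data. A strip contains about $n\alpha$ observations, and it lies in a box shaped by about $1/\alpha$ earlier decisions based on the same sample. The closest tool is the adaptive concentration theorem of Wager and Walther (2015), which is uniform over recursive partitions. Recent work on trees, such as Xu, Cai and Tan (2026), also rests on uniform bounds over cells. For strips, the Wager–Walther bound has order $\sqrt{\log d/(n\alpha^2)}$, up to logarithms in $n$. It is uninformative for $\alpha\le n^{-1/2}$, and it leads to the exponent $s/(2s+2)$.

Theorem 4.1 removes the excess factor $\alpha^{-1/2}$ for the strips that peeling actually examines. We hide the values of one coordinate within a window of fixed length, which does not affect the algorithm until it cuts into that window. The device is related to leave-one-out analyses of iterative algorithms (Ma et al., 2020) and to masking in multiple testing (Lei and Fithian, 2018). Here the masking occurs only in the proof.

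Other related work has different targets. Díaz-Pachón, Dazard and Rao (2014) study PRIM after a rotation to principal components. Klusowski and Tian (2024) prove prediction bounds for CART in high-dimensional additive models. Reeve, Cannings and Samworth (2023) obtain minimax rates for subgroup selection with Type I error control, and Yang et al. (2026) characterize optimal subgroups under support constraints at the population level. Our loss also differs from that of Polonik and Wang, and our moment condition is stronger than theirs. We do not treat pasting or covering.

Section 2 describes the algorithms, and Section 3 studies population peeling with inexact decisions. The convergence results and lower bounds are stated and proved in Section 4. Section 5 collects standard inequalities.

## 2 The PRIM algorithm

A box has $2d$ faces $\phi=(j,1)$ or $(j,2)$. Put $z_{(j,1)}(x)=x_j$ and $z_{(j,2)}(x)=1-x_j$. A vector $\theta\ge0$ of cut depths defines the box
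$$B(\theta)=\{x:\ z_\phi(x)>\theta_\phi\text{ for all }\phi\}.$$
Its side lengths are $\ell_j=1-\theta_{(j,1)}-\theta_{(j,2)}$. We write $\ell_\phi=\ell_j$ if $\phi$ belongs to coordinate $j$. Note that $\sum_\phi\theta_\phi\le-\log\prod_j\ell_j$. Throughout, $T=\log(1/\beta)$.

**Peeling.** Start with $B_0=B(0)$ and $N_0=n$. Suppose that $B_t$ contains $N_t$ observations, and let $\nu_t=\lceil\alpha N_t\rceil$. The candidate strip at face $\phi$ is
$$b_{t,\phi}=B_t\cap\{z_\phi\le u\},$$
where $u$ is the $\nu_t$-th smallest value of $z_\phi$ among the observations in $B_t$. Removing the candidate with the smallest $ave_n$ gives $B_{t+1}$. Ties are broken by a fixed ordering of the faces.

For continuous inputs, the numbers $N_{t+1}=N_t-\nu_t$ are deterministic. Let $k$ be the last index with $N_k\ge\beta n$. The outcome is $\widehat B_\alpha=B_k$, and
$$k\le\min\{T/\alpha,\ n-1\},\qquad \beta\le F_n(B_k)\le\beta+\alpha+\tfrac1n,\qquad \alpha\beta\le F_n(b_{t,\phi})\le\alpha+\tfrac1n\quad(t<k).\tag{2.1}$$

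### 2.1 One-pass jittering

Peeling cannot undo a cut. The jittering of Polonik and Wang can, by exchanging strips between two faces. We use a different version, designed for uniform $F$, which adjusts all faces after each observation. It is an instance of exponentiated gradient ascent (Kivinen and Warmuth, 1997; Nemirovski et al., 2009).

Let $\Theta$ be the set of $\theta\ge0$ with all $\ell_j>0$ and $\prod_j\ell_j\ge\beta$. This set is compact and convex. Put
$$\mathcal K(\theta,\theta')=\sum_\phi\Big(\theta_\phi\log\frac{\theta_\phi}{\theta'_\phi}-\theta_\phi+\theta'_\phi\Big),\qquad \kappa=\sqrt{\frac{\alpha\log(2d)}n}.$$
Start at the point $\theta^1\in\Theta$ with all entries equal to $(1-\beta)/(2d)$. In step $i$, let $B=B(\theta^i)$ and $b_\phi=B\cap\{z_\phi\le\theta^i_\phi+\alpha\ell_\phi\}$, and compute
$$g_\phi=\frac{Y_i\big(\mathbf 1_B(X_i)-\alpha^{-1}\mathbf 1_{b_\phi}(X_i)\big)}{F(B)\,\ell_\phi},\qquad
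\widetilde\theta_\phi=\theta^i_\phi\, e^{[\kappa g_\phi]},\qquad
\theta^{i+1}=\operatorname*{argmin}_{\theta\in\Theta}\mathcal K(\theta,\widetilde\theta).\tag{2.2}$$
Here $[x]$ denotes $x$ truncated to $[-1,1]$. The minimizer has the form $\theta_\phi=\widetilde\theta_\phi e^{-\mu/\ell_\phi}$ with a single multiplier $\mu\ge0$, so only scalar root finding is needed. The outcome is $\overline B_\alpha=B(n^{-1}\sum_{i\le n}\theta^i)$.

## 3 Peeling outcomes

In this section $F$ is uniform and $m$ is continuous. The constants $L$ and $s$ are those of assumptions (A1)–(A3) in Section 4. Throughout the paper, $c$ and $C$ denote positive constants that depend only on $\beta$, $L$ and $s$.

Let $V(\theta)=ave(B(\theta))$, and let $A_\phi(\theta)$ be the average of $m$ over face $\phi$ of $B(\theta)$. Then
$$V(\theta)=\int_{[0,1]^d}m\big((\theta_{(j,1)}+y_j\ell_j)_{j\le d}\big)\,dy,\qquad
\frac{\partial V}{\partial\theta_\phi}=\frac{V-A_\phi}{\ell_\phi}.\tag{3.1}$$
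The face average $A_\phi$ is given by the same integral with one $y_j$ fixed at $0$ or $1$.

**Definition 3.1** *The function $m$ is a separable bump if either*

*(i) $m(x)=\sum_jm_j(x_j)$ with each $m_j$ concave, or*

*(ii) $m(x)=\prod_jm_j(x_j)$ with each $m_j$ positive and log-concave, and $\max m_j\le L\min m_j$.*

Case (ii) includes Gaussian bumps with diagonal, bounded precision matrix and center in the cube.

**Definition 3.2** *An $\eta$-greedy path is a continuous path that starts at $\theta=0$ and consists of finitely many pieces. On each piece one face $\phi$ moves inward, and $A_\phi\le\min_\psi A_\psi+\eta$ throughout the piece.*

The next lemma says that the loss from inexact decisions does not grow with the dimension or with the number of steps. Its last step is the classical marginal allocation argument (Fox, 1966).

**Lemma 3.1** *Suppose that (A1)–(A3) hold and that $m$ is a separable bump. Let $B$ be the end of an $\eta$-greedy path, and let $B^*$ be any box. If both have mass at least $\beta/2$, then*
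$$ave(B^*)-ave(B)\le C\eta+C\Big(\log\frac{F(B)}{F(B^*)}\Big)_+.$$

**Proof.** Let $\lambda_j(\ell)=\max_{|J|=\ell}\min_Jm_j$, where $J$ runs over closed intervals. Since $m_j$ is continuous and unimodal, $\lambda_j$ is its decreasing rearrangement. Hence
$$M_j(\ell)=\frac1\ell\int_0^\ell\lambda_j(y)\,dy$$
is the largest average of $m_j$ over an interval of length $\ell$. Along the path, let $a_j$ and $\mu_j$ be the average and the minimum of $m_j$ on the current $j$-th side, and put $u_j=-\log\ell_j$. The minimum $\mu_j$ is attained at an endpoint, and it is nondecreasing in time.

*Case (i).* Taking convex combinations of intervals shows that $\lambda_j$ is concave. It is also nonincreasing, so $\lambda_j(e^{-u})$ is concave in $u$. Therefore
$$G_j(u):=M_j(e^{-u})=\int_0^\infty\lambda_j(e^{-u-y})e^{-y}\,dy\tag{3.2}$$
is concave, and $G_j'(u)=(M_j-\lambda_j)(e^{-u})\in[0,L]$.

The face at an endpoint $x$ of side $j$ has average $V-a_j+m_j(x)$. Thus each point $x$ removed from side $j$ satisfied $m_j(x)\le\mu_j+\eta$ when it was removed, and it satisfies this at all later times. Any other interval of length $\ell_j$ contains a removed point. It arises from the current side by exchanging a set of measure at most $1-\ell_j$, on which $m_j\ge\mu_j$, for a set of removed points. It follows that
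$$0\le\lambda_j(\ell_j)-\mu_j\le\eta,\qquad 0\le M_j(\ell_j)-a_j\le\eta\,\frac{1-\ell_j}{\ell_j}.\tag{3.3}$$
Since $\ell_j\ge\beta/2$, we get $|a_j-\mu_j-G_j'(u_j)|\le C\eta$ for all $j$ at all times.

The moving coordinate $j$ satisfies $a_j-\mu_j\ge\max_i(a_i-\mu_i)-\eta$, and hence
$$G_j'(u_j)\ge\max_iG_i'(u_i)-C\eta.\tag{3.4}$$
From now on let $u_j$ denote the final values, and put $g=\max_iG_i'(u_i)$. The maximum in (3.4) is nonincreasing in time. Applying (3.4) at the last time that coordinate $j$ moved gives $G_j'(u_j)\ge g-C\eta$ whenever $u_j>0$. If $B^*$ has side lengths $e^{-u_j^*}$, concavity yields
$$\sum_j\big(G_j(u_j^*)-G_j(u_j)\big)\le g\sum_ju_j^*-(g-C\eta)\sum_ju_j\le g\log\frac{F(B)}{F(B^*)}+C\eta,\tag{3.5}$$
because $\sum_ju_j\le\log(2/\beta)$. Finally, $ave(B^*)\le\sum_jG_j(u_j^*)$, while (3.3) and $\sum_j(1-\ell_j)\le\log(2/\beta)$ give $ave(B)\ge\sum_jG_j(u_j)-C\eta$.

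*Case (ii).* Put $v=ave(B^*)$, so that $0<v\le2E|Y|/\beta\le C$. A face average now equals $Vm_j(x)/a_j$, which lies in $[V/L,LV]$. By (3.1), $\log V$ decreases at rate at most $L$ per unit of $\sum_ju_j$. Since $V(0)\ge\beta v/2$, all face averages along the path are at least $cv$.

Let $\eta'=\eta/(cv)$. If $\eta'>1$, then $v\le C\eta$ and we are done. Otherwise the moving face satisfies $A_\phi\le(1+\eta')\min_\psi A_\psi$, and the argument for (3.3) gives
$$1\le\frac{\lambda_j(\ell_j)}{\mu_j}\le1+\eta',\qquad 1\le\frac{M_j(\ell_j)}{a_j}\le1+\eta'\,\frac{1-\ell_j}{\ell_j}.$$
Applying the concavity argument of case (i) to $\log m_j$ shows that the integrand in (3.2) is jointly log-concave in $(u,y)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So $G_j(u):=\log M_j(e^{-u})$ is concave, with
$$G_j'(u_j)=1-\frac{\lambda_j(\ell_j)}{M_j(\ell_j)}\in[0,1],\qquad \Big|G_j'(u_j)-1+\frac{\mu_j}{a_j}\Big|\le C\eta'.$$
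The moving coordinate has $\mu_j/a_j\le\min_i\mu_i/a_i+\eta'$. Hence (3.4) and (3.5) hold with $\eta'$ in place of $\eta$, and
$$\log\frac v{ave(B)}\le C\eta'+\Big(\log\frac{F(B)}{F(B^*)}\Big)_+.$$
The inequality $v-ave(B)\le v\log(v/ave(B))$ finishes the proof. □

**An example with an interaction.** Concavity alone does not suffice. Let $d=2$, $\beta=1/2$ and
$$m(x)=-\big(\tfrac14-\tfrac12x_1-x_2\big)_+-\tfrac1{32}\big(\tfrac12-x_1\big)_+.\tag{3.6}$$
This function is concave, Lipschitz and nonpositive, and it vanishes exactly when $x_1\ge1/2$. The only box with zero regret is therefore $\{x_1>1/2\}$.

The faces $x_2=0$, $x_1=0$, $x_2=1$ and $x_1=1$ of the square have averages $-17/256$, $-12/256$, $-1/256$ and $0$. By continuity there is a $\tau\in(0,1/4)$ such that, for small $\eta$, an $\eta$-greedy path moves only the face $x_2=0$ until that face reaches depth $\tau$. By compactness, the regret is bounded away from zero among all boxes with such a cut.

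## 4 Convergence results

**Assumptions.** Fix $s\in(0,1]$ and $L\ge1$. For the lower bounds, $L$ must exceed a constant that depends only on $\beta$. Write $X_{-j}$ for $X$ without its $j$-th coordinate.

**(A1)** Each $X_j$ has a conditional density $\pi_j(\cdot\mid X_{-j},Y)$ on $[0,1]$. There is a random variable $R=R(X,Y)\ge1$ with $E[R^2e^{|Y|/L}]\le L$ such that, almost surely,
$$\sup_t\pi_j(t\mid X_{-j},Y)\le R\,\inf_t\pi_j(t\mid X_{-j},Y),\qquad j=1,\dots,d.$$

**(A2)** $F$ is uniform on $[0,1]^d$.

**(A3)** $|m(x)-m(x')|\le L|x_j-x_j'|^s$ whenever $x$ and $x'$ differ only in coordinate $j$.

Among the laws satisfying (A1)–(A3), let $\mathcal S$ consist of those for which $m$ is a separable bump, and $\mathcal C$ of those for which $m$ is concave.

**Discussion of the assumptions.** Condition (A1) says that no input can be read off from the other inputs and the response. Suppose that the conditional densities of $X_j$ given $X_{-j}$ lie in $[1/K,K]$. This allows arbitrary mixtures of product densities with factors in that range, and it does not require the joint density to be bounded uniformly in $d$. Then (A1) holds, with $L$ depending only on $K$, in each of the following cases.

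- $Y$ is binary and $1/K\le m\le1-1/K$. Take $R=K^3$.
- $Y=m(X)+\xi$ with independent standard normal noise, $Ee^{|m(X)|/K}\le K$, and changing one input changes $m$ by at most $K$. Take $R=K^2e^{2K(|\xi|+K)}$.

Peeling uses the inputs only through their ranks. Its guarantees under (A2) therefore extend to arbitrary independent continuous inputs, with smoothness and shape understood on the quantile scale.

We record two consequences of (A1). Let $Z$ be a slab on which $x_j$ ranges over an interval of length $w$. Since $1/R\le\pi_j\le R$, conditioning on $(X_{-j},Y)$ gives
$$E\big[e^{|Y|/L}\mathbf 1_Z(X)\big]\le Lw.\tag{4.1}$$
If the interval lies within the $j$-th side of a box $B$, the Cauchy–Schwarz inequality also gives
$$F(B\cap Z)\ge w\,E[\mathbf 1_B(X)/R]\ge wF(B)^2/L.\tag{4.2}$$
In particular, $|ave(B\cap Z)|\le C$ if $F(B)\ge\beta/2$.

### 4.1 Accuracy of the strips along the peeling path

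Define
$$\delta=\sqrt{\frac{\log(nd)}{n\alpha}},\qquad
\mathcal E=\max_{t<k}\max_\phi\Big\{\big|ave_n(b_{t,\phi})-ave(b_{t,\phi})\big|+\Big|\frac{F(b_{t,\phi})}{F_n(b_{t,\phi})}-1\Big|\Big\},$$
with $\mathcal E=0$ if $k=0$.

**Theorem 4.1** *Suppose that (A1) holds. For all $n\ge2$, $d\ge1$ and $\alpha\in(0,1)$,*
$$E\min\{1,\mathcal E\}\le C\delta\qquad\text{and}\qquad E\max_{t\le k}|F_n(B_t)-F(B_t)|\le C\delta.$$

**Remarks.** (i) The theorem needs no independence of the inputs, and no smoothness or shape of $m$. (ii) The quantity $\delta$ is the usual bound for the largest error among $2dk$ averages of about $n\alpha$ observations each, when the sets are fixed in advance.

**Proof.** We may assume that $k\ge1$ and that $\delta$ is below a small constant. Then $n\alpha$, and hence $n$, exceeds any required constant. Write $P_n$ and $P$ for the empirical and true expectations, and let $U$ stand for either $1$ or $Y$. Put
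$$\Delta(A)=|F_n(A)-F(A)|+|I_n(A)-I(A)|.$$

*Step 1: whole boxes.* Let $\mathcal B_k$ be the class of boxes with at most $k$ nonzero cut depths. It has at most $(2d(n+1))^k$ traces on $n$ points. By Proposition 5.1(b), $D_1=\sup_{\mathcal B_k}\Delta$ satisfies
$$ED_1\le C\sqrt{k\log(nd)/n}\le C\delta.$$
This proves the second assertion. The event $\Omega=\{D_1\le\beta/2\}$ fails with probability at most $C\delta$. On $\Omega$, every $B_t$ has mass at least $\beta/2$, so $|ave(b)|\le C$ for every candidate strip $b$. The identity
$$ave_n(b)-ave(b)=\frac{(I_n-I)(b)-ave(b)\,(F_n-F)(b)}{F_n(b)}$$
and (2.1) show that
$$\mathcal E\le\frac C\alpha\max_{t<k}\max_\phi\Delta(b_{t,\phi})\qquad\text{on }\Omega.\tag{4.3}$$

Put $\gamma=\beta/(4L)$ and $C_1=12L/\beta^2$. Each candidate strip is the difference of two nested members of $\mathcal B_k$, so $\Delta(b_{t,\phi})\le2D_1$. This proves the theorem if $\alpha>\gamma/C_1$. From now on we assume $C_1\alpha\le\gamma$.

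*Step 2: hiding a window.* Fix a face $\phi$ of coordinate $j$, and a multiple $a\ge0$ of $1/n$ with $a+\gamma<1$. Call $(a,a+\gamma]$ the window. Censor each observation by replacing $z_\phi(X_i)$ with a fixed symbol if it lies in the window. Keep the other coordinates and $Y_i$. Let $\mathcal G$ be the $\sigma$-field generated by the censored sample.

Say that a box *spans* the window if its range of $z_\phi$ contains the window. Membership in such a box is a function of the censored observation. Define a restricted peeling run $B_t^\circ$ by allowing only those candidates whose removal leaves a spanning box. If no candidate is allowed, the run stays where it is.

The restricted run is $\mathcal G$-measurable. Indeed, suppose that $B_t^\circ$ is. Then so are the set of indices of the observations in it, and the candidates in the other coordinates. The candidate at $\phi$ is allowed exactly when at least $\nu_t$ of these observations have $z_\phi\le a$. The opposite candidate is allowed exactly when at least $\nu_t$ have $z_\phi>a+\gamma$. In both cases an allowed strip is determined by uncensored values. Hence $B_{t+1}^\circ$ is $\mathcal G$-measurable.

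Moreover,
$$B_t\text{ spans the window}\quad\Longrightarrow\quad B_t=B_t^\circ.\tag{4.4}$$
In that case the first $t$ choices of the true run were all allowed, so the restricted run makes the same choices.

*Step 3: slabs inside the window.* Let $w\in[0,C_1\alpha]$ be a multiple of $1/n$, and put $S=\{a<z_\phi\le a+w\}$. Let $p(X,Y)$ be the conditional probability of $X\in S$ given the censored version of $(X,Y)$. It vanishes outside the window. Inside the window it is a ratio of two integrals of $\pi_j$, so (A1) gives
$$0\le p\le Rw/\gamma\le C\alpha R.\tag{4.5}$$
For every fixed spanning box $B$ we have $P[U\mathbf 1_B(\mathbf 1_S-p)]=0$. Consequently,
$$(P_n-P)[U\mathbf 1_{B\cap S}]=P_n[U\mathbf 1_B(\mathbf 1_S-p)]+(P_n-P)[U\mathbf 1_B\,p].\tag{4.6}$$
We use this identity at $B=B_t^\circ$.

For the first term, put $\zeta_i=U_i\mathbf 1_{B_t^\circ}(X_i)(\mathbf 1_S(X_i)-p_i)$, where $p_i=p(X_i,Y_i)$. Given $\mathcal G$, these variables are independent and centered. They satisfy $|\zeta_i|\le|U_i|$ and $E[\zeta_i^2\mid\mathcal G]\le U_i^2p_i$. Since $e^x\le1+x+x^2e^{|x|}$,
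$$E\Big[\exp\Big(\pm\delta\sum_i\zeta_i\Big)\,\Big|\,\mathcal G\Big]\le\prod_i\big(1+\delta^2U_i^2e^{\delta|U_i|}p_i\big).$$
The right side does not involve the run, and its factors are independent. By (4.5), (A1) and $\delta\le1/(2L)$, its expectation is at most $\exp(Cn\alpha\delta^2)$.

Let $D_2$ be the largest absolute value of the first term of (4.6), at $B=B_t^\circ$, over all choices of $(U,\phi,a,w,t)$. There are at most $4d(n+1)^3$ choices. Proposition 5.1(a) gives
$$ED_2\le\frac{Cn\alpha\delta^2+C\log(nd)}{n\delta}\le C\alpha\delta.$$

Let $D_3$ be the supremum of the absolute value of the second term over all $(U,\phi,a,w)$ and all $B\in\mathcal B_k$. By (4.5), the functions involved have the common envelope $C\alpha(1+|Y|)R$. The logarithm of their number of traces is at most $Ck\log(nd)$. Proposition 5.1(b) gives
$$ED_3\le C\alpha\sqrt{k\log(nd)/n}\le C\alpha\delta.$$
This is where the factor $\alpha^{-1/2}$ is saved. The supremum over boxes now acts on $p$, whose $L_2$ norm is of order $\alpha$, whereas that of $\mathbf 1_S$ can be of order $\sqrt\alpha$.

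*Step 4: the actual strips.* Let $D_4$ be the maximum of $P_n[(1+|Y|)\mathbf 1_Z]$ over all slabs $Z=\{(i-1)/n\le z_\phi\le i/n\}$. For each of them, (4.1) gives
$$E\exp\big(nP_n[(1+|Y|)\mathbf 1_Z]/L\big)\le(1+C/n)^n\le e^C.$$
Hence $ED_4\le C\log(nd)/n\le C\alpha\delta$.

Work on $\Omega$, and fix $t<k$ and $\phi$. Write $B_t=B(\theta)$ and take $a=\lceil n\theta_\phi\rceil/n$. By (4.1), every side of $B_t$ has length at least $2\gamma$. Since $1/n\le\gamma$, the box $B_t$ spans the window at $a$, and (4.4) applies.

For $\theta_\phi\le u\le\theta_\phi+C_1\alpha$, let $b(u)=B_t\cap\{z_\phi\le u\}$ and $w=\lfloor n(u-a)_+\rfloor/n$. The sets $b(u)$ and $B_t\cap S$ differ only within two of the slabs $Z$. By (4.6) and (4.1),
$$\Delta(b(u))\le D:=2D_2+2D_3+2D_4+C/n,\qquad ED\le C\alpha\delta.$$
By (4.2), $F(b(\theta_\phi+C_1\alpha))\ge3\alpha$. If $D\le\alpha$, the empirical mass of this set is at least $2\alpha\ge\nu_t/n$. The candidate $b_{t,\phi}$ is then one of the sets $b(u)$.

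Thus (4.3) gives $\mathcal E\le CD/\alpha$ on $\Omega\cap\{D\le\alpha\}$. By Markov's inequality, this event fails with probability at most $C\delta$. □

### 4.2 The regret of peeling

**Theorem 4.2** *(a) For all $n\ge2$, $d\ge1$ and $\alpha\in(0,1)$,*
$$\sup_{\mathcal S}E\,r(\widehat B_\alpha)\le C\Big(\alpha^s+\sqrt{\frac{\log(nd)}{n\alpha}}\Big).$$
*(b) If $n\ge n_0(\beta,s)$ and $d\ge n^2$, then for every $\alpha\in(0,1)$,*
$$\sup_{\mathcal S\cap\mathcal C}E\,r(\widehat B_\alpha)\ge c\,\min\Big\{1,\ \alpha^s+\sqrt{\frac{\log d}{n\alpha}}\Big\}.$$

**Theorem 4.3** *If $d\ge n\ge n_0(\beta,s)$, every box $\widehat B$ computed from the sample satisfies*
$$\sup_{\mathcal S\cap\mathcal C}E\,r(\widehat B)\ge c\,\min\Big\{1,\ \Big(\frac{\log d}n\Big)^{s/(2s+1)}\Big\}.$$

**Remark.** For Lipschitz bumps and $n^2\le d<e^n$, the optimal peeling fraction and the optimal regret both have order $(\log d/n)^{1/3}$. The cube root found by Polonik and Wang thus reappears, with logarithmic dependence on the dimension.

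**Proof of Theorem 4.2(a).** Since $r\le1$, we may assume that $\delta$ is small, and hence that $1/n\le\alpha$. Put $D=|F_n(B_k)-F(B_k)|$. By Theorem 4.1, the event $\{\mathcal E<1,\ D\le\beta/2\}$ fails with probability at most $C\delta$.

On this event, every $B_t$ has mass at least $\beta/2$. Every candidate strip has mass at most $4\alpha$, and hence width at most $8\alpha/\beta$. By (A3), its population average is within $C\alpha^s$ of the corresponding face average of $B_t$. By (3.1) and (A3), moving one face by at most $8\alpha/\beta$ changes every face average by at most $C\alpha^s$.

Join $B_t$ to $B_{t+1}$ by moving the selected face continuously. The selected strip has the smallest empirical average, so the resulting path is $\eta$-greedy with
$$\eta=2\mathcal E+C\alpha^s.\tag{4.7}$$
By (2.1), $\beta-D\le F(B_k)\le\beta+2\alpha+D$. Lemma 3.1, applied to an optimal box $B^*$, gives $r(B_k)\le C(\mathcal E+\alpha^s+D)$. Taking expectations completes the proof. □

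The derivation of (4.7) did not use separability. It therefore shows that peeling is inconsistent for example (3.6) with standard normal noise whenever $\alpha\to0$ and $n\alpha/\log n\to\infty$.

**Ramp models.** Both lower bounds use the following laws. For $1\le q\le d$, put $w=1-\beta^{1/q}$, so that $(1-\beta)/q\le w\le T/q$. Choose faces $\omega_1,\dots,\omega_q$ in distinct coordinates, and a height $0<h\le w^s$. Let $X$ be uniform and $Y=m_\omega(X)+\xi$, where $\xi$ is independent standard normal noise and
$$m_\omega(x)=-h\sum_{i=1}^q\big(1-z_{\omega_i}(x)/w\big)_+.$$
This function is additive and concave, and it satisfies (A3). Also $Ee^{|m_\omega(X)|}\le(1+2w)^q\le e^{2T}$, so (A1) holds with $R=e^{2|\xi|+1}$. The law therefore belongs to $\mathcal S\cap\mathcal C$. Cutting each $\omega_i$ to depth $w$ leaves mass $\beta$, so $v^*=0$.

For $B=B(\theta)$, let $\Gamma(B)=\{\phi:\theta_\phi\ge w/2\}$ if $F(B)\ge\beta/2$, and let $\Gamma(B)=\emptyset$ otherwise. Then
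$$|\Gamma(B)|\le Cq,\qquad r(B)\ge\frac{ch}q\,\#\{i:\omega_i\notin\Gamma(B)\}.\tag{4.8}$$
Both claims are clear if $F(B)<\beta/2$. Otherwise the first follows from $\sum_\phi\theta_\phi\le\log(2/\beta)$. For the second, suppose that $\theta_{\omega_i}<w/2$. The ramp $(1-z/w)_+$ is nonincreasing, so its average over the side of $B$ is at least its average over $[\theta_{\omega_i},1]$. The latter is at least $\int_{w/2}^w(1-z/w)\,dz=w/8$.

**Proof of Theorem 4.2(b).** It suffices to prove a lower bound for each of the two terms.

*Too little patience.* If $\alpha<1/n$, the second term already exceeds one, so let $\alpha\ge1/n$. Take a ramp model with $q=2\lceil T/\alpha\rceil\le d$ and $h=w^s$. Peeling cuts at most $k\le q/2$ faces. By (4.8), $r(\widehat B_\alpha)\ge ch\ge c\alpha^s$.

*Too much patience.* We show that a relevant variable can lose every comparison to irrelevant ones. Under $P_0$, let $X$ be uniform and let $Y$ be an independent Bernoulli$(1/2)$ variable. Let $H_j$ be the event that peeling ever cuts coordinate $j$. There is a $j$ with $P_0(H_j)\le k/d$. Fix it.

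Under $P_1$, let $X$ be uniform and let $Y$ be binary with mean $1/2+h(x_j-1/2)$, where $0<h\le1/2$. This law belongs to $\mathcal S\cap\mathcal C$. Outside $H_j$ the regret is at least $h(1-\beta)/2$.

Put $w=\min\{1/2,\ C_2(\alpha+n^{-1}\log d)\}$, with $C_2$ a large constant. Censor $X_{ij}$ when it falls in $(w,1-w)$. By symmetry, the response of a censored observation is Bernoulli$(1/2)$ under both laws. For an uncensored observation, the Kullback–Leibler divergence between the two laws of the response is at most $h^2$. The divergence between the laws of the censored samples is therefore at most $2nwh^2$.

Let $B_t^\circ$ be the peeling run that may not cut coordinate $j$. It does not depend on the $X_{ij}$. If $w<1/2$, let $\Omega$ be the event that, for every $t<k$, both layers $\{x_j\le w\}$ and $\{x_j\ge1-w\}$ contain at least $\nu_t$ observations of $B_t^\circ$. Under $P_0$, each of these counts is binomial with mean
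$$N_tw\ge C_2(\alpha N_t+\beta\log d)\ge2\nu_t.$$
For $C_2$ large, Chernoff's bound gives $P_0(\Omega^c)\le2kd^{-2}\le1/d$. If $w=1/2$, nothing is censored, and we let $\Omega$ be the whole sample space.

The true run follows $B_t^\circ$ until it first cuts coordinate $j$. On $\Omega$, the censored sample determines the candidates in coordinate $j$ along $B_t^\circ$. Hence $H_j\cup\Omega^c$ is determined by the censored sample. Its $P_0$-probability is at most $(k+1)/d\le d^{-1/2}$. Proposition 5.2 yields
$$P_1(H_j)\le\frac{2nwh^2+\log2}{\frac12\log d}.$$
Choose $h^2=\min\{1/4,\ \log d/(16nw)\}$. For large $n$ the right side is at most $1/2$, and so
$$E_1r(\widehat B_\alpha)\ge ch\ge c\min\big\{1,\sqrt{\log d/(n\alpha)}\big\}.\qquad\square$$

**Proof of Theorem 4.3.** Take the ramp models with
$$q=\big\lceil(n/\log d)^{1/(2s+1)}\big\rceil,\qquad h=c_0w^s,$$
where $c_0\in(0,1)$ is chosen below. Form $q$ disjoint blocks of $d'=\lfloor d/q\rfloor$ coordinates. Since $d\ge n\ge n_0$, we have $\log d'\ge c\log d$. Draw the $\omega_i$ independently, with $\omega_i$ uniform among the lower faces of block $i$.

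Let $P$ be the joint law of $\omega$ and the sample. Let $Q$ be the law under which the sample is independent of $\omega$ and is generated with $m=0$. Then
$$KL(P,Q)=\tfrac n2E\,m_\omega(X)^2\le\tfrac n2h^2\big(qw+(qw)^2\big)\le Cc_0^2\,q\log d.$$
Let $H=\#\{i:\omega_i\in\Gamma(\widehat B)\}$, and let $n_i$ be the number of faces of block $i$ in $\Gamma(\widehat B)$. Conditioning on the sample and using (4.8),
$$E_Q(d')^H\le E_Q\prod_{i\le q}(1+n_i)\le e^{Cq}.$$
Proposition 5.2 gives $E_PH\cdot\log d'\le Cc_0^2\,q\log d+Cq$. For $c_0$ small and $n_0$ large, this implies $E_PH\le q/2$. By (4.8), $E_Pr(\widehat B)\ge ch\ge cq^{-s}$, which is the assertion. □

### 4.3 Performance of one-pass jittering

The next result removes the failure seen in (3.6). It allows interactions of every order.

**Theorem 4.4** *For all $n\ge2$, $d\ge1$ and $\alpha\in(0,1)$, the box $\overline B_\alpha$ has volume at least $\beta$, and*
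$$\sup_{\mathcal C}E\,r(\overline B_\alpha)\le C\Big(\alpha^s+\sqrt{\frac{\log(2d)}{n\alpha}}\Big).$$
*Consequently, for $n_0\le n\le d<e^n$, the minimax regret over $\mathcal C$ has order $(\log d/n)^{s/(2s+1)}$.*

**Proof.** For fixed $y$, the argument of $m$ in (3.1) is affine in $\theta$. Hence $V$ is concave on $\Theta$. Let $\theta^*$ maximize it. Recall that $\sum_\phi\theta_\phi\le T$ on $\Theta$.

Consider step $i$. Write $\theta=\theta^i$, and let $E_i$ denote expectation given the first $i-1$ observations. Since $F(b_\phi)=\alpha F(B)$, we have $E_ig_\phi=(V(\theta)-ave(b_\phi))/\ell_\phi$. By (3.1), (A3) and (4.1),
$$\Big|E_ig_\phi-\frac{\partial V}{\partial\theta_\phi}(\theta)\Big|\le C\alpha^s,\qquad E_ig_\phi^2\le C/\alpha.\tag{4.9}$$

The optimality condition for the projection in (2.2) gives $\mathcal K(\theta^*,\theta^{i+1})\le\mathcal K(\theta^*,\widetilde\theta)$. Using $e^{[x]}\le1+[x]+x^2$ and $|[x]-x|\le x^2$, we obtain
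$$\begin{aligned}
\mathcal K(\theta^*,\theta^{i+1})-\mathcal K(\theta^*,\theta)
&\le\sum_\phi\Big(\theta_\phi\big(e^{[\kappa g_\phi]}-1\big)-\theta_\phi^*[\kappa g_\phi]\Big)\\
&\le\kappa\sum_\phi(\theta_\phi-\theta_\phi^*)g_\phi+\kappa^2\sum_\phi(2\theta_\phi+\theta_\phi^*)g_\phi^2.
\end{aligned}$$
By (4.9) and concavity, the conditional expectation of the last line is at most
$$-\kappa\big(v^*-V(\theta^i)\big)+C\kappa\alpha^s+C\kappa^2/\alpha.$$
Also $\mathcal K(\theta^*,\theta^1)\le T\log(2d/(1-\beta))+1$. Summing over $i$ and using $\mathcal K\ge0$ gives
$$\frac1n\sum_{i=1}^nE\big(v^*-V(\theta^i)\big)\le C\Big(\frac{\log(2d)}{n\kappa}+\alpha^s+\frac\kappa\alpha\Big).$$
The mean of the $\theta^i$ lies in $\Theta$. Concavity of $V$ and the definition of $\kappa$ now give the bound. The last assertion follows from Theorem 4.3 and the choice $\alpha=(\log d/n)^{1/(2s+1)}$. □

## 5 Appendix

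For completeness we prove the standard inequalities used above.

**Proposition 5.1** *(a) If $\lambda>0$ and $Ee^{\pm\lambda Z_i}\le e^K$ for $i=1,\dots,N$, then*
$$E\max_i|Z_i|\le\frac{K+\log(2N)}\lambda.$$
*(b) Let $\mathcal H$ be a class of functions with envelope $H$. Suppose that its members have at most $N$ distinct restrictions to any $n$ points. Then*
$$E\sup_{g\in\mathcal H}|(P_n-P)g|\le2\sqrt{\frac{2\log(2N)\,PH^2}n}.$$

**Proof.** Jensen's inequality gives $\exp(\lambda E\max_i|Z_i|)\le2Ne^K$, which is (a).

For (b), symmetrization bounds the left side by twice the expected supremum of the Rademacher averages (van der Vaart and Wellner, 1996, Lemma 2.3.1). Given the sample, there are at most $N$ such averages. Each has moment generating function at most $\exp(\lambda^2P_nH^2/(2n))$. Apply (a), optimize over $\lambda$, and use $E\sqrt{P_nH^2}\le\sqrt{PH^2}$. □

**Proposition 5.2** *For probability measures $P\ll Q$ and a bounded variable $Z$,*
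$$E_PZ\le KL(P,Q)+\log E_Qe^Z.$$
*In particular, if $Q(A)\le p$ for some $p\in(0,1)$, then $P(A)\le(KL(P,Q)+\log2)/\log(1/p)$.*

**Proof.** The first statement is Jensen's inequality applied to $Z-\log(dP/dQ)$ under $P$. For the second, take $Z=\log(1/p)\mathbf 1_A$. □
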